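# On the Optimal Momentum Threshold of Muon: The Role of Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for Muon with fixed momentum $\beta$ on a sum of $n$ smooth functions require $\beta$ to exceed a threshold that depends on the matrix dimension and the gradient heterogeneity. Unless strong growth holds, they also retain a residual. We determine, up to a constant factor, how far the threshold can be improved by changing only the rule that selects components. We study exact-polar Muon with one unweighted component gradient per step, under componentwise smoothness and affine growth.

For every $\beta\in[1-1/(41n),1)$, we construct a history-dependent sampler that uses only $n$ and $\beta$. With stepsizes $\eta_0/\sqrt{t+1}$, it drives the best expected gradient norm to zero on every such problem, with no residual. The rate is $O(\log^2T/\sqrt T)$ under strong growth. Our rates without strong growth are much slower, and the constants can be very large. The sampler makes the error in the momentum weights exactly symmetric in law, up to a decaying start-up term.

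Conversely, for every $\beta<1-1/n$, a convex quadratic problem on $2^n\times2^n$ matrices has an open set of initial points from which no index sequence makes any progress. For $n\ge8$ and $\beta\le192^{-1/\lfloor n/8\rfloor}$, every index sequence diverges from a suitable initial point on a perfectly conditioned quadratic with indefinite components. The optimal momentum threshold is therefore $1-\Theta(1/n)$.

## 1 Introduction

Muon orthogonalizes an exponential moving average of stochastic gradients (Jordan et al., 2024). Orthogonalization is nonlinear, so an unbiased average can produce a biased update. With fixed momentum and batch size, reducing the stepsize does not remove this bias.

Anonymous (2026) studied this effect for sums of $n$ functions of a matrix whose smaller dimension is $r$, under an affine growth condition with slope $D_1$ and offset $D_0$. That paper proves stationarity bounds when $1-\beta$ is at most of order $1/(n\sqrt{rD_1})$ for epochwise permutations, or $1/(rD_1)$ for i.i.d. uniform sampling. Both bounds contain a residual proportional to $\sqrt{D_0}$. It also proves divergence when $1-\beta$ is at least of order $(\log n)/n$, and it leaves non-uniform sampling with replacement open. Huang et al. (2026) obtain results of the same form for permutations.

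These results do not separate the limitations of Muon from those of the two sampling schemes. This suggests the following question.

> *If the update, the batch size and the stepsize schedule stay the same, but components may be selected in any way, how much momentum does Muon need, and must a residual remain?*

We show that the required momentum is $1-\Theta(1/n)$ and that the residual can be removed.

For the positive result, we control the distribution of the momentum error rather than its size. An error that is symmetric about zero cannot turn the expected Muon direction into an ascent direction, however large it is. The difficulty is to produce exact symmetry without seeing any gradient. Each step raises the weight of one component and lowers the other $n-1$, so the increments are highly skewed. We construct an index process whose exponentially weighted sum is nevertheless exactly symmetric whenever $1-\beta\le1/(41n)$.

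Our two lower bounds hold for every index sequence. They therefore cover non-uniform rules, adaptive rules, and rules that know the objective. The first shows that the momentum requirement above is optimal within a factor of 41 in $1-\beta$. The second gives unbounded divergence in the problem classes used by Anonymous (2026), and removes the logarithm from that paper's threshold. Appendix A discusses related work and the origins of the tools we use.

## 2 Preliminaries

### 2.1 Mathematical notation

Matrices lie in $\mathbb R^{p\times q}$, and $r=\min\{p,q\}$. We use the Frobenius inner product and the norms $\|\cdot\|_{\rm nuc}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. The vector $\mathbf 1_S\in\mathbb R^n$ is the indicator of $S\subseteq[n]$, and $\mathbf 1=\mathbf 1_{[n]}$.

Let $\Pi$ be the orthogonal projection onto $H=\{x\in\mathbb R^n:\sum_ix_i=0\}$. Put
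$$v_i=\Pi e_i=e_i-\mathbf 1/n,\qquad \operatorname{osc}(x)=\max_ix_i-\min_ix_i .$$
Then $\|\Pi x\|_\infty\le\operatorname{osc}(\Pi x)=\operatorname{osc}(x)$.

### 2.2 Background settings

We minimize $f=\frac1n\sum_{i=1}^nf_i$. Fix $\beta\in[0,1)$ and write $\delta=1-\beta$. Given indices $i_t\in[n]$, a deterministic $X_0$ and $M_{-1}=0$, Muon iterates
$$M_t=\beta M_{t-1}+\delta\nabla f_{i_t}(X_t),\qquad X_{t+1}=X_t-\eta_t\operatorname{Polar}(M_t).\tag{1}$$
Here $\operatorname{Polar}(M)$ replaces every positive singular value of $M$ by one. It satisfies $\|\operatorname{Polar}(M)\|_{\rm op}\le1$ and $\langle M,\operatorname{Polar}(M)\rangle=\|M\|_{\rm nuc}$. On diagonal matrices it is the entrywise sign.

The *imbalance* of an index sequence is
$$z_t=\beta z_{t-1}+v_{i_t},\qquad z_{-1}=0.$$
It describes the momentum error at a frozen point $X$:
$$\delta\sum_{s=0}^t\beta^{t-s}\nabla f_{i_s}(X)=(1-\beta^{t+1})\nabla f(X)+\delta\sum_{i=1}^nz_{t,i}\nabla f_i(X).\tag{2}$$

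### 2.3 Assumptions on the objective function

We use the assumptions of Anonymous (2026).

**Assumption 2.1 (Componentwise smoothness).** For all $i,X,Y$, we have $\|\nabla f_i(X)-\nabla f_i(Y)\|_{\rm nuc}\le L\|X-Y\|_{\rm op}$.

**Assumption 2.2 (Affine growth).** For all $X$, we have $\sum_i\|\nabla f_i(X)\|_F^2\le D_1\|\nabla f(X)\|_F^2+D_0$.

The case $D_0=0$ is *strong growth*. The class $\mathcal F^{n;p,q}_{L,D_0,D_1}$ consists of the finite sums that satisfy both assumptions and attain a minimum $f^\star$. Let $\mathcal F^n$ be the union of these classes over all $p,q,L,D_0,D_1$.

## 3 Main Results and Discussion

### 3.1 Large-beta convergence results

The main construction concerns index sequences alone.

**Theorem 3.1 (An exactly symmetric moving average).** *Let $1-1/(41n)\le\beta<1$. There are a random vector $x_{-1}\in H$ and random indices $i_0,i_1,\ldots\in[n]$ such that $x_{-1}$ and all the vectors*
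$$x_t=\beta x_{t-1}+v_{i_t},\qquad t\ge0,$$
*have the same law $\mu$. If $x\sim\mu$, then:*

1. *$-x\sim\mu$;*
2. *$\|x\|_\infty\le7$;*
3. *$\mathbb P(\|x\|_\infty\le s)\ge\kappa_ns^{n-1}$ for $0\le s\le1$, where $\kappa_n>0$ depends only on $n$.*

Section 4 gives the construction, and Appendix C proves the theorem. Taking expectations gives $\mathbb Ev_{i_t}=0$, so each index is marginally uniform.

**The symmetrizing sampler.** Choose a block-length function $\ell(\cdot)$, and set $\tau_0=0$ and $\tau_{k+1}=\tau_k+\ell(\tau_k)$. On the block $[\tau_k,\tau_{k+1})$, use the first $\ell(\tau_k)$ indices of a fresh independent copy of the process in Theorem 3.1. The whole sequence can be drawn before the objective is known.

**Theorem 3.2 (Convergence without a residual).** *Let $1-1/(41n)\le\beta<1$. Run (1) with the symmetrizing sampler, block lengths $\ell(t)=\lceil\log(t+2)\rceil$ and stepsizes $\eta_t=\eta_0/\sqrt{t+1}$. For every $f\in\mathcal F^n$, every $X_0$ and every $\eta_0>0$,*
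$$\mathcal G_T:=\min_{0\le t<T}\mathbb E\|\nabla f(X_t)\|_{\rm nuc}\longrightarrow0 .$$
*If $D_0=0$, then $\mathcal G_T=O(\log^2T/\sqrt T)$. With $\ell(t)=\lceil(t+1)^{1/4}\rceil$ instead, $\mathcal G_T=O(T^{-1/(4n)})$ for every $D_0$. The implied constants depend on the problem, including $n$, and on $\beta,\eta_0,X_0$.*

Appendix D contains the proof.

### 3.2 Small-beta stalling and divergence results

**Theorem 3.3 (Stalling for every index sequence).** *There is an $f\in\mathcal F^n$ on $2^n\times2^n$ matrices, with convex quadratic components, that has the following property. Let $\beta<1-1/n$ and $0<\operatorname{tr}X_0<1-\beta-1/n$. For every index sequence and every stepsize sequence,*
$$\nabla f(X_t)=\nabla f(X_0)\ne0\qquad\text{for all }t.$$

**Theorem 3.4 (Divergence for every index sequence).** *Let $r\ge n\ge8$, $L>0$, $D_0\ge0$ and $D_1\ge16n^2$. There is an $f\in\mathcal F^{n;p,q}_{L,D_0,D_1}$ of the form $f(X)=\frac c2\|X\|_F^2$, with indefinite quadratic components, that has the following property. Let $X_0$ have its first $n$ diagonal entries equal to any $\rho_0>0$ and all other entries zero. Suppose*
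$$0\le\beta\le192^{-1/\lfloor n/8\rfloor},\qquad\eta_t\ge0,\qquad\textstyle\sum_t\eta_t=\infty .$$
*Then $\|X_t\|_F$, $f(X_t)$ and $\|\nabla f(X_t)\|_F$ tend to infinity for every index sequence.*

Section 5 describes both examples, and Appendix E gives the proofs.

### 3.3 Discussion of the momentum thresholds

Call $\beta$ *sufficient for $n$ components* if, for every $f\in\mathcal F^n$, $X_0$ and $\eta_0$, some sampling rule gives $\mathcal G_T\to0$ with stepsizes $\eta_0/\sqrt{t+1}$. The rule may depend on the problem and on the whole history. Theorems 3.2 and 3.3 give the following.

**Corollary 3.5.** *Every $\beta\in[1-1/(41n),1)$ is sufficient for $n$ components, and no $\beta<1-1/n$ is.*

Thus full knowledge of the objective can enlarge the worst-case admissible value of $1-\beta$ by at most a factor of 41 over our sampler. The table compares the conditions on $\delta=1-\beta$, omitting absolute constants in the first two rows and taking $D_1\ge1$.

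| Sampling | Stationarity bound | Residual if $D_0>0$ | Failure example |
|---|---|---|---|
| Any permutations (Anonymous, 2026) | $\delta\lesssim1/(n\sqrt{rD_1})$ | yes | $\delta\gtrsim(\log n)/n$ |
| I.i.d. uniform (Anonymous, 2026) | $\delta\lesssim1/(rD_1)$ | yes | $\delta\gtrsim(\log n)/n$ |
| Best possible rule (this paper) | $\delta\le1/(41n)$ | no | $\delta>1/n$ |

For the smallest class in that paper's divergence theorem, $r=n$ and $D_1\approx16n^2$. The first two sufficient conditions then read $\delta\lesssim n^{-5/2}$ and $\delta\lesssim n^{-3}$. Its divergence endpoint is $(70n)^{-1/\lfloor n/8\rfloor}$, which is strictly below the endpoint in Theorem 3.4 for every $n\ge8$.

## 4 The Symmetrizing Sampler: Construction and Proof Idea

**Why symmetry suffices.** For all matrices $G$ and $M$,
$$\langle G,\operatorname{Polar}(M)\rangle=\|M\|_{\rm nuc}-\langle M-G,\operatorname{Polar}(M)\rangle\ge\|M\|_{\rm nuc}-\|M-G\|_{\rm nuc}.\tag{3}$$
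The triangle inequality gives $\frac12(\|G+Z\|+\|G-Z\|)\ge\max\{\|G\|,\|Z\|\}$ in any norm. Hence, if $G$ is fixed and $Z$ is bounded and symmetric in law,
$$\mathbb E\big[\|G+Z\|_{\rm nuc}-\|Z\|_{\rm nuc}\big]\ge\tfrac12\|G\|_{\rm nuc}\,\mathbb P\big(\|Z\|_{\rm nuc}\le\tfrac12\|G\|_{\rm nuc}\big).\tag{4}$$
The right side has no negative noise term. By (2), a symmetric imbalance makes the frozen momentum error symmetric for all objectives at once.

**A buffer whose law ignores its input.** We build a random state $R$ with a bounded, symmetric output $U(R)\in H$. Given any small $a\in H$, the buffer selects an index $i$ and moves to a state $R^+$ with
$$U(R^+)=U(R)-a+v_i,$$
in such a way that $R^+$ has the same law as $R$.

In one dimension, a uniform variable on a circle does this: subtract $a$, and add one when the variable wraps around. With $n$ independent circles, several coordinates can wrap at once, but Muon may select only one index. The next lemma resolves this conflict.

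**Lemma 4.1 (One coordinate repairs any unit shift).** *There is a law $\gamma$ on $\{1,\dots,8n-1\}^n$ that is invariant under $y\mapsto8n\mathbf 1-y$, has $\gamma(4n\mathbf 1)>0$, and satisfies the following. For every $S\subseteq[n]$, there is a coupling of $Y\sim\gamma$ and $Y^+\sim\gamma$ such that*
$$Y^+=Y-\mathbf 1_S+he_j$$
*for a random $j\in[n]$ and a random integer $0\le h<6n$.*

Appendix B proves the lemma. Put $\epsilon=1/(6n)$. The state $R=(\zeta,Y,\xi,\pi)$ has four independent registers:

- $\zeta$ is uniform on $[0,\epsilon)^n$;
- $Y$ has law $\gamma$;
- $\xi$ is uniform on $[0,1)^n$;
- $\pi$ is a uniform permutation of $[n]$, viewed as a vector.

Call this joint law $\lambda$, and set
$$U(R)=\Pi(\zeta+\epsilon Y+\xi+\pi/n).$$

> **Algorithm 1: Absorb$(R,a)$**, for $a\in H$ with $\operatorname{osc}(a)\le\epsilon$
>
> 1. Set $\alpha=a-(\min_ka_k)\mathbf 1$, $S=\{k:\zeta_k<\alpha_k\}$ and $\zeta^+=\zeta-\alpha+\epsilon\mathbf 1_S$.
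> 2. Draw $Y^+=Y-\mathbf 1_S+he_j$ from the coupling in Lemma 4.1, conditionally on $Y$.
> 3. Set $\chi=1$ if $\xi_j<\epsilon h$, and $\chi=0$ otherwise. Set $\xi^+=\xi+(\chi-\epsilon h)e_j$.
> 4. If $\chi=1$, set $i=j$ and $\pi^+=\pi$. Otherwise set $i=\pi^{-1}(1)$ and $\pi^+=\pi-\mathbf 1+ne_i$.
>
> Return $i$ and $R^+=(\zeta^+,Y^+,\xi^+,\pi^+)$.

**Two buffers undo the decay.** Momentum also multiplies the imbalance by $\beta$. We compensate by letting two independent buffers take turns supplying each other's input.

> **Algorithm 2: Symmetric index process**
>
> Draw $R,R'\sim\lambda$ independently. For $t=0,1,2,\ldots$:
>
> 1. $(i_t,R^+)\leftarrow$ Absorb$\big(R',\,(\beta^{-1}-\beta)U(R)\big)$.
> 2. $(R,R')\leftarrow(R^+,R)$.

The pair $(R,R')$ keeps its product law, and the vector $x=U(R)+\beta^{-1}U(R')$ follows the recursion in Theorem 3.1. The input to Absorb has size $O(1-\beta)$ and must be $O(1/n)$. This is the source of the momentum threshold.

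## 5 Construction of the Lower-Bound Examples

**Any imbalance can hide the gradient.** If $\delta>1/n$, the newest component always has too much weight, so $z_t$ stays away from zero. We choose components for which this suffices to stop progress.

Let $d=2^n$ and take the Jordan–Wigner matrices
$$\Gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-i)}.$$
They are symmetric, traceless, anticommuting involutions. Thus $\Gamma(z)=\sum_iz_i\Gamma_i$ satisfies $\Gamma(z)^2=\|z\|_2^2I_d$. Define
$$f_i(X)=\tfrac12(\operatorname{tr}X)^2+\langle\Gamma(v_i),X\rangle.\tag{5}$$
The full gradient is a multiple of the identity. Adding a small multiple of the identity to $\Gamma(z_t)$ does not change its polar factor, which is traceless.

**Short memory leaves most components underweighted.** For Theorem 3.4, let $E_{aa}$ be the matrix unit, $P=\sum_{a\le n}E_{aa}$ and $s(X)=\langle P,X\rangle$. With $c=L/(r+16n)$, define
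$$f_i(X)=c\Big[\tfrac12\|X\|_F^2+4s(X)\big(X_{ii}-s(X)/n\big)\Big].\tag{6}$$
As in the example of Anonymous (2026), each component pulls one coordinate inward strongly and pushes the others outward weakly. That paper follows each coordinate over time, which requires control of how often it is selected. We instead count the coordinates that can move inward at a single time. There are at most $n/6$ of them for any history, so $s(X_t)$ keeps growing.

## 6 Conclusion and Limitations

When the sampling rule is free, the momentum threshold of exact-polar Muon on smooth finite sums with affine growth is $1-\Theta(1/n)$. One problem-independent sampler removes the residual and makes the threshold independent of the dimension and the growth constants.

The exact constant between $1/41$ and $1$ remains open. Our bounds can have constants exponential in $n$ or worse, and the rate for $D_0>0$ is slow. We have not implemented the sampler and make no claim about its practical cost. It is history-dependent and does not produce epochwise permutations, so it does not improve the guarantees for random reshuffling or i.i.d. sampling. We do not analyze importance weights, Nesterov momentum or Newton–Schulz approximations.

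## A Related Work

**Fixed momentum.** The closest works are Anonymous (2026) and Huang et al. (2026). For arbitrary permutations, Huang et al. prove convergence under strong growth above a threshold that depends on $n$, $r$ and the growth constant. With a positive offset their bound has a residual, which they remove by letting $\beta$ approach one with the horizon. Li and Tan (2026) also let momentum approach one. Li et al. (2026) obtain approximate max-margin guarantees at fixed momentum. We know of no earlier residual-free guarantee on all of $\mathcal F^n$ with fixed momentum, one component per step and a standard stepsize schedule.

**Failure of Muon.** Huang et al. give a convex $2\times2$ example for $n\equiv1\pmod4$ and $\beta<(n+1)^{-4/(n-1)}$. It covers all permutations with small stepsizes that are constant within each epoch. Theorem 3.3 needs larger matrices, but covers a larger momentum interval, all index sequences and all stepsizes. Do et al. (2026) prove nonconvergence of Newton–Schulz Muon on i.i.d. data with nonzero third central moment. Counterexamples built from rare large gradients and frequent small ones appear in Reddi et al. (2018) and Karimireddy et al. (2019).

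**Symmetric noise and data order.** It is known that symmetric noise helps sign and other nonlinear gradient methods (Bernstein et al., 2018; Jakovetić et al., 2023). Those works assume symmetry, whereas our sampler creates it for arbitrary components. Low-discrepancy index sequences (Tijdeman, 1980; Angel et al., 2009) and gradient balancing (Lu et al., 2022) control the size of an accumulated error rather than its law.

**Tools.** Steps 1 and 3 of Algorithm 1 use the principle of subtractive dither, in which the law of the quantization error is independent of the input (Schuchman, 1964). The alternating update in Algorithm 2 follows the pattern of a Feistel network. Freezing gradients over a block is standard in analyses of shuffling, including that of Anonymous (2026).

## B Auxiliary Result: Proof of Lemma 4.1

For $y\in\mathbb Z^n$, let $A(y)$ be the number of injections $\sigma:[n]\to[2n]$ with $\sigma\le y$ coordinatewise. Put $B(y)=A(8n\mathbf 1-y)$, and let $\gamma$ be proportional to $AB$. The support, symmetry and positivity claims follow directly from this definition.

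Fix $S$, and write $A^+(y)=A(y+\mathbf 1_S)$ and $B^+(y)=B(y+\mathbf 1_S)$. The law of $Y-\mathbf 1_S$ is proportional to $A^+B^+$, with the same normalizing constant as $\gamma$.

A *flow* is a finitely supported function $J(u,u')\ge0$ on pairs with $u'-u=he_j$ for some $j$ and $0<h<6n$. Write $\operatorname{out}(u)=\sum_{u'}J(u,u')$ and $\operatorname{in}(u)=\sum_{u'}J(u',u)$. It suffices to find a flow with
$$\operatorname{out}-\operatorname{in}=A^+B^+-AB,\qquad\operatorname{out}\le A^+B^+.\tag{7}$$
Indeed, add the mass $(A^+B^+-\operatorname{out})(u)$ to each pair $(u,u)$. The result is a nonnegative measure with marginals $A^+B^+$ and $AB$. After normalization it is the required coupling.

We use the notation
$$I=\{2n,\dots,6n-1\},\qquad S(u)=\{i\in S:u_i\in I\},$$
$$Q=AB^+,\qquad w(u)=\Big(1+\frac1{4n}\Big)^{|S(u)|}\le e^{1/4}<\frac43 .$$
Since $A(y)$ depends on $y_i$ only through $\min\{y_i,2n\}$, the function $B^+$ is unchanged when a coordinate varies within $(-\infty,6n-1]$.

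**Step 1: raise low coordinates into $I$.** For each $y$ and each injection $\sigma\le y+\mathbf 1_S$, start mass $B^+(y)$ at $y$. The total starting mass at $y$ is $(A^+B^+)(y)$.

Call $i$ a *violator* if $\sigma(i)=y_i+1$. A violator belongs to $S$ and has $0\le y_i<2n$. Move the violators one at a time, in increasing order of $\sigma(i)$, to independent uniform points of $I$. Let $J_1$ be the total flow along these paths. The function $B^+$ is constant along each path.

A path that ends at $u$ with violator set $V$ has $V\subseteq S(u)$ and $\sigma\le u$. Conversely, each such pair $(V,\sigma)$ determines exactly one path ending at $u$. That path starts from $y_i=\sigma(i)-1$ on $V$ and $y_i=u_i$ elsewhere, and has mass $(4n)^{-|V|}B^+(u)$. Summing over $V$ and $\sigma$, the mass ending at $u$ is $w(u)Q(u)$. Therefore
$$\operatorname{out}_1-\operatorname{in}_1=A^+B^+-wQ.\tag{8}$$

**Step 2: bound all arrivals.** Consider the paths that arrive at $u$ just after raising a nonempty set $V\subseteq S(u)$. Further violators may remain. As before, $(u,V,\sigma)$ determines the starting point, and the arriving mass is $(4n)^{-|V|}B^+(u)$.

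Let $\Sigma$ be the set of injections that occur for this $u$ and $V$. We claim that $|\Sigma|\le2A(u)$.

Fix $j\in V$ and let $\sigma\in\Sigma$. Every index $i$ either has $\sigma(i)\le u_i$ or is a remaining violator. In the second case, the order of the moves gives $\sigma(i)=u_i+1>\sigma(j)$. For $i\ne j$, define
$$\sigma'(i)=\begin{cases}\sigma(i)-1,&\sigma(i)>\sigma(j),\\ \sigma(i),&\sigma(i)<\sigma(j).\end{cases}$$
This map is injective into $[2n]$ and satisfies $\sigma'(i)\le u_i$. Since $u_j\ge2n$, each of the $n+1$ unused values for $\sigma'(j)$ gives an injection counted by $A(u)$.

The extended map $\sigma'$ and the number $\sigma(j)\in[2n]$ determine both $\sigma$ and the chosen value. Hence $(n+1)|\Sigma|\le2nA(u)$, which proves the claim. Summing over nonempty $V$ gives
$$\operatorname{in}_1\le2(w-1)Q.\tag{9}$$

**Step 3: reflect.** Put $u^*=8n\mathbf 1-\mathbf 1_S-u$. The definitions give
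$$A(u^*)=B^+(u),\qquad B^+(u^*)=A(u),\qquad A^+(u^*)=B(u),\qquad S(u^*)=S(u).$$
Thus the reflection preserves $Q$ and $w$, and it exchanges $A^+B^+$ with $AB$.

Define $J_2(u,u')=J_1(u'^*,u^*)$. This is a flow because $u^*-u'^*=u'-u$. It has $\operatorname{out}_2(u)=\operatorname{in}_1(u^*)$ and $\operatorname{in}_2(u)=\operatorname{out}_1(u^*)$. By (8) and (9),
$$\operatorname{out}_2-\operatorname{in}_2=wQ-AB,\qquad\operatorname{out}_2\le2(w-1)Q .$$
So $J_1+J_2$ satisfies the equality in (7). Its outflow is
$$A^+B^+-wQ+\operatorname{in}_1+\operatorname{out}_2\le A^+B^++(3w-4)Q\le A^+B^+ .$$
This proves (7). ∎

## C The Symmetric Index Process: Proof

**Lemma C.1 (Invariance of the buffer).** *Fix $a\in H$ with $\operatorname{osc}(a)\le\epsilon$. If $R\sim\lambda$, then Algorithm 1 returns $R^+\sim\lambda$, and $U(R^+)=U(R)-a+v_i$.*

*Proof.* The four steps receive the inputs $\alpha$, $S$, $(h,j)$ and $(\chi,j)$, respectively. For every fixed input, each step preserves the law of its own register:

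1. Since $\alpha\in[0,\epsilon]^n$, Step 1 is a translation modulo $\epsilon$.
2. Step 2 preserves $\gamma$ by Lemma 4.1.
3. Since $0\le\epsilon h<1$, Step 3 is a translation modulo one.
4. Step 4 is either the identity or a cyclic shift of the values of $\pi$.

Each old register is independent of everything used in the preceding steps, including its input. Conditionally on those steps, the new register therefore has its prescribed law. Hence the four new registers are independent, and $R^+\sim\lambda$.

The change in $\zeta+\epsilon Y+\xi+\pi/n$ is
$$(-\alpha+\epsilon\mathbf 1_S)+\epsilon(-\mathbf 1_S+he_j)+(\chi-\epsilon h)e_j+(1-\chi)v_i=-\alpha+\chi e_j+(1-\chi)v_i .$$
Its projection is $-a+v_i$, because $i=j$ when $\chi=1$. ∎

**Lemma C.2 (Law of the output).** *If $R\sim\lambda$, then $U(R)$ is symmetric in law and $\operatorname{osc}(U(R))\le10/3$. It has a density on $H$ that is bounded below on $\{\|u\|_\infty\le1/(4n)\}$ by a positive constant depending only on $n$.*

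*Proof.* Each register is symmetric about a multiple of $\mathbf 1$, and $\Pi\mathbf 1=0$. This gives symmetry. The oscillation is at most $\epsilon+(8n-2)\epsilon+1+1\le10/3$.

The event $Y=4n\mathbf 1$ has positive probability. On this event,
$$\|\Pi(\zeta+\epsilon Y+\pi/n)\|_\infty\le\frac1{6n}+\frac{n-1}{2n}=\frac12-\frac1{3n}.$$
The density of the independent vector $\Pi\xi$ at $z\in H$ is proportional to the length of $\{\theta:z+\theta\mathbf 1\in[0,1)^n\}$. This length is at least $1/(6n)$ when $\|z\|_\infty\le\frac12-\frac1{12n}$. The density bound follows because $\frac12-\frac1{3n}+\frac1{4n}=\frac12-\frac1{12n}$. ∎

*Proof of Theorem 3.1.* Since $\delta\le1/(41n)$,
$$\beta^{-1}-\beta=\delta\Big(2+\frac{\delta}{1-\delta}\Big)\le\frac1{41n}\cdot\frac{81}{40}<\frac1{20n}.$$
By Lemma C.2, the input $a=(\beta^{-1}-\beta)U(R)$ has $\operatorname{osc}(a)\le1/(6n)$. So Algorithm 2 is well defined.

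Suppose $(R,R')\sim\lambda\otimes\lambda$. Conditionally on $R$, Lemma C.1 gives $R^+\sim\lambda$. Thus $(R^+,R)\sim\lambda\otimes\lambda$, and by induction the pair always has this law.

Let $x_t$ be the value of $U(R)+\beta^{-1}U(R')$ after step $t$, and let $x_{-1}$ be its initial value. These vectors have a common law $\mu$. In terms of the states before step $t$,
$$x_t=U(R^+)+\beta^{-1}U(R)=U(R')+\beta U(R)+v_{i_t}=\beta x_{t-1}+v_{i_t}.$$

A sum of independent symmetric vectors is symmetric, which proves property 1. Property 2 follows from $\frac{10}3(1+\beta^{-1})<7$.

For property 3, the event $\|U(R')\|_\infty\le1/(16n)$ has positive probability depending only on $n$. On it, $\|\beta^{-1}U(R')\|_\infty\le1/(8n)$. Lemma C.2 then bounds the density of $\mu$ below on $\{\|x\|_\infty\le1/(8n)\}$. Since $\dim H=n-1$, property 3 follows. ∎

## D Convergence: Proof

Both block-length functions in Theorem 3.2 are nondecreasing and unbounded. They satisfy $\ell(t)\le t+1$ and $\ell(2t)\le2\ell(t)$. Thus every $t$ in a block starting at $\tau$ satisfies
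$$t\le2\tau,\qquad\eta_\tau/\sqrt2\le\eta_t\le\eta_\tau,\qquad\ell(\tau)\le\ell(t)\le2\ell(\tau).\tag{10}$$
Each update has operator norm at most $\eta_t$, so all quantities below are bounded on finite horizons. The positive constants $c_j$ and $C_j$ depend only on the class parameters, $\beta$ and $\eta_0$.

Define
$$\psi(g)=\frac{g^n}{(g+\sqrt{D_0})^{n-1}}\quad(g>0),\qquad\psi(0)=0 .$$
This function is strictly increasing. It is convex because $\psi''(g)=n(n-1)D_0g^{n-2}/(g+\sqrt{D_0})^{n+1}$. Bernoulli's inequality gives
$$\psi(g)\ge g-(n-1)\sqrt{D_0}.\tag{11}$$

**Lemma D.1 (Decrease over one block).** *Consider a block starting at $\tau$, of length $\ell=\ell(\tau)$. Let $\mathscr F$ be generated by the earlier blocks. Put $g=\|\nabla f(X_\tau)\|_{\rm nuc}$ and $b=g+\sqrt{D_0}$. Then*
$$\mathbb E[f(X_{\tau+\ell})\mid\mathscr F]\le f(X_\tau)-c_1\ell\eta_\tau\psi(g)+C_1\eta_\tau b+C_1\ell^2\eta_\tau^2 .$$

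*Proof.* Put $G=\nabla f(X_\tau)$ and $N(x)=\delta\sum_ix_i\nabla f_i(X_\tau)$. Cauchy–Schwarz, the bound $\|\cdot\|_{\rm nuc}\le\sqrt r\|\cdot\|_F$ and Assumption 2.2 give
$$\|N(x)\|_{\rm nuc}\le\Lambda b\|x\|_\infty,\qquad\Lambda=\sqrt{nr}\,(1+\sqrt{D_1}).\tag{12}$$

*Momentum decomposition.* Index this block's copy of the process in Theorem 3.1 as $x_{\tau-1},x_\tau,\ldots$. It is independent of $\mathscr F$. Within the block, $x_t$ and $z_t$ obey the same recursion. Since $\|z_{\tau-1}\|_\infty\le1/\delta$,
$$\|z_t-x_t\|_\infty\le(\delta^{-1}+7)\beta^{t-\tau+1}.$$

For $\tau\le s\le t$, we have $\|X_s-X_\tau\|_{\rm op}\le\ell\eta_\tau$. For $s=\tau-j\ge0$, the distance is at most $j\eta_{\tau-j}\le j\sqrt{j+1}\,\eta_\tau$. By Assumption 2.1, replacing every evaluation point in $M_t$ by $X_\tau$ therefore costs at most
$$L\eta_\tau\Big(\ell+\delta\sum_{j\ge1}\beta^jj\sqrt{j+1}\Big)$$
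in nuclear norm. Combining these bounds with (2) and (12) gives
$$M_t=G+N(x_t)+E_t,\qquad\|E_t\|_{\rm nuc}\le C_2(\beta^{t-\tau}b+\ell\eta_\tau).\tag{13}$$

*Alignment.* By (3) and the triangle inequality,
$$\langle G,\operatorname{Polar}(M_t)\rangle\ge\|G+N(x_t)\|_{\rm nuc}-\|N(x_t)\|_{\rm nuc}-2\|E_t\|_{\rm nuc}.$$
Conditionally on $\mathscr F$, the matrix $G$ and the linear map $N$ are fixed, and $x_t\sim\mu$. So $N(x_t)$ is symmetric in law. If $g>0$, then (12) and Theorem 3.1 give
$$\mathbb P\big(\|N(x_t)\|_{\rm nuc}\le g/2\mid\mathscr F\big)\ge\kappa_n\Big(\frac g{2\Lambda b}\Big)^{n-1}.$$
Applying (4) and (13) yields, also when $g=0$,
$$\mathbb E[\langle G,\operatorname{Polar}(M_t)\rangle\mid\mathscr F]\ge c_2\psi(g)-2C_2(\beta^{t-\tau}b+\ell\eta_\tau).\tag{14}$$

*Descent.* Assumption 2.1 implies $f(X+D)\le f(X)+\langle\nabla f(X),D\rangle+\frac L2\|D\|_{\rm op}^2$. It also gives $\|\nabla f(X_t)-G\|_{\rm nuc}\le L\ell\eta_\tau$. Hence
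$$f(X_{t+1})-f(X_t)\le-\eta_t\langle G,\operatorname{Polar}(M_t)\rangle+\tfrac32L\ell\eta_\tau^2 .$$
Take conditional expectations, insert (14) and sum over the block. The claim follows from (10) and $\sum_{t\ge\tau}\beta^{t-\tau}=1/\delta$. ∎

*Proof of Theorem 3.2.* Write $\ell_k=\ell(\tau_k)$ and $g_k=\|\nabla f(X_{\tau_k})\|_{\rm nuc}$. Choose a deterministic $k_0$ with $c_1\ell_{k_0}\ge2C_1$. By (11), $b\le\psi(g)+n\sqrt{D_0}$. For $k\ge k_0$, Lemma D.1 therefore gives
$$\frac{c_1}2\ell_k\eta_{\tau_k}\mathbb E\psi(g_k)\le\mathbb Ef(X_{\tau_k})-\mathbb Ef(X_{\tau_{k+1}})+C_1n\sqrt{D_0}\,\eta_{\tau_k}+C_1\ell_k^2\eta_{\tau_k}^2 .$$

Sum over $k\ge k_0$ with $\tau_k<T$. The objective values telescope to at most $\mathbb Ef(X_{\tau_{k_0}})-f^\star$, which is independent of $T$. These blocks cover $[\tau_{k_0},T)$, so $\sum_k\ell_k\eta_{\tau_k}=\Omega(\sqrt T)$. They also lie in $[0,2T)$.

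Jensen's inequality and monotonicity give $\mathbb E\psi(g_k)\ge\psi(\mathcal G_T)$. Using (10) to pass from sums over blocks to sums over steps, we obtain
$$\psi(\mathcal G_T)=O\bigg(\frac1{\sqrt T}\Big[1+\sqrt{D_0}\sum_{t<2T}\frac{\eta_t}{\ell(t)}+\sum_{t<2T}\ell(t)\eta_t^2\Big]\bigg).$$

For logarithmic blocks, the right side is $O(\sqrt{D_0}/\log T+\log^2T/\sqrt T)$. Hence $\mathcal G_T\to0$. If $D_0=0$, then $\psi(g)=g$, which gives the stated rate.

For $\ell(t)=\lceil(t+1)^{1/4}\rceil$, the right side is $O(T^{-1/4})$. Since $\psi(g)\ge g^n/(1+\sqrt{D_0})^{n-1}$ for $g\le1$, we get $\mathcal G_T=O(T^{-1/(4n)})$. ∎

## E Stalling and Divergence: Proofs

### E.1 Proof of Theorem 3.3

The components (5) are convex quadratics with gradients $\nabla f_i(X)=(\operatorname{tr}X)I_d+\Gamma(v_i)$. Since $\sum_iv_i=0$, their average is $f(X)=\frac12(\operatorname{tr}X)^2$, which attains its minimum. Assumption 2.1 holds with $L=d^2$. Assumption 2.2 holds because
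$$\sum_i\|\nabla f_i(X)\|_F^2=n\|\nabla f(X)\|_F^2+d(n-1).$$

Let $g=\operatorname{tr}X_0\in(0,\delta-1/n)$. Suppose inductively that $\operatorname{tr}X_s=g$ for all $s\le t$. Then
$$M_t=(1-\beta^{t+1})gI_d+\delta\,\Gamma(z_t).$$
The newest index satisfies
$$\delta z_{t,i_t}\ge\delta-\frac{1-\beta^{t+1}}n\ge\delta-\frac1n>g,$$
so $\delta\|z_t\|_2>g$.

The eigenvalues of $\delta\Gamma(z_t)$ are $\pm\delta\|z_t\|_2$, and the identity term changes none of their signs. Thus $\operatorname{Polar}(M_t)=\Gamma(z_t)/\|z_t\|_2$. This matrix is traceless, so $\operatorname{tr}X_{t+1}=g$. By induction, $\nabla f(X_t)=gI_d$ for all $t$. ∎

### E.2 Proof of Theorem 3.4

**Class membership.** The components (6) average to $\frac c2\|X\|_F^2$. They are indefinite, since $f_i(P)>0>f_i(P-E_{ii})$. With $s=s(X)$,
$$c^{-1}\nabla f_i(X)=X+4(X_{ii}-s/n)P+4s(E_{ii}-P/n).\tag{15}$$
The three terms have nuclear norm at most $r\|X\|_{\rm op}$, $8n\|X\|_{\rm op}$ and $8n\|X\|_{\rm op}$, respectively. The gradient is linear, so Assumption 2.1 holds.

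The last two terms in (15) are orthogonal, and each sums to zero over $i$. Therefore
$$c^{-2}\sum_i\|\nabla f_i(X)\|_F^2=n\|X\|_F^2+16\Big[n\sum_{i\le n}(X_{ii}-s/n)^2+(n-1)s^2\Big].$$
Since $\sum_{i\le n}(X_{ii}-s/n)^2+s^2/n\le\|X\|_F^2$, the bracket is at most $n(n-1)\|X\|_F^2$. Strong growth thus holds with constant $16n^2$.

**Reduction to the diagonal.** By (15), the iterates and momenta remain supported on the first $n$ diagonal positions. Each of these entries of $X_t$ moves by $-\eta_t\operatorname{sign}([M_t]_{aa})$. In particular, each is at most $\rho_t:=\rho_0+\sum_{u<t}\eta_u$.

Write $s_t=s(X_t)$. We prove by induction that
$$s_{t+1}\ge s_t+\tfrac23n\eta_t.\tag{16}$$
Assume (16) at all times before $t$. Since $s_0=n\rho_0$, the sequence $s_0,\dots,s_t$ is positive and nondecreasing, and $\rho_u\le3s_u/(2n)$ for $u\le t$. For $a\le n$, equation (15) then gives
$$c^{-1}[\nabla f_i(X_u)]_{aa}\le5\rho_u-\frac{8s_u}n+4s_u\mathbb 1\{a=i\}\le4s_u\Big(\mathbb 1\{a=i\}-\frac1{8n}\Big).$$

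**Counting inward coordinates.** Put $\omega_u=\beta^{t-u}s_u$, with $0^0=1$, and let $W=\sum_{u\le t}\omega_u>0$. Unrolling the momentum gives
$$[M_t]_{aa}\le4c\delta\Big(\sum_{u\le t:\,i_u=a}\omega_u-\frac W{8n}\Big).$$
So $[M_t]_{aa}\ge0$ requires index $a$ to carry weight at least $W/(8n)$.

Let $K=\lfloor n/8\rfloor$. At most $K$ indices occur in the last $K$ steps. Monotonicity of $s_u$ gives $\omega_{u-K}\le\beta^K\omega_u$ for $K\le u\le t$. Hence the earlier steps have total weight at most $\beta^KW\le W/192$. The number of coordinates with $[M_t]_{aa}\ge0$ is therefore at most
$$K+\frac{8n}{192}\le\frac n8+\frac n{24}=\frac n6 .$$
Each of these decreases by at most $\eta_t$, and each remaining coordinate increases by $\eta_t$. This proves (16).

**Escape.** It follows that $\|X_t\|_F\ge s_t/\sqrt n\ge\frac23\sqrt n\,\rho_t\to\infty$. Since $f(X)=\frac c2\|X\|_F^2$ and $\nabla f(X)=cX$, the objective and the gradient norm also tend to infinity. ∎
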